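# ON THE MINIMIZING SET OF THE INCORRECTLY CENTERED EMPIRICAL PROCESS AND ITS RATE EXPONENT IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n$ be the empirical measure of a sample from a density $f$ on $\mathbb R^3$, and let $P_0$ have another density $f_0$. We study the lower set $\hat L_n$ that minimizes $P_n-P_0$, when $f\le f_0$ on a lower set $L_0$ and $f\ge f_0$ off it. Suppose that, in some open region, $\partial L_0$ is $C^2$ with normals of positive coordinates, $f$ is positive and Hölder continuous of order $\gamma\in(0,1]$, and $|f-f_0|$ is comparable to the $\gamma$th power of the distance to $\partial L_0$. We prove that the local error of $\hat L_n$ is almost surely $n^{-2/(3(\gamma+2))+o(1)}$, both in maximal distance and in volume. By the same theorem, isotonic least squares in three variables has error $n^{-2/9+o(1)}$ in every $L^p$-norm on balls where the regression function is $C^2$ with positive partial derivatives. Here the design is random with a locally positive Lipschitz density, and the errors are i.i.d. with an exponential moment. The proof establishes the roughness exponent $2/3$ for monotone surfaces that are optimal in Poisson noise.

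**Mathematics Subject Classification.** 60G55, 60K37, 62G08, 62G20.

*Keywords and phrases.* Empirical process, lower sets, isotonic regression, Poisson process, roughness exponent.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent random points of $\mathbb R^3$ with density $f$ and empirical measure $P_n$. A set $L$ is a *lower set* if $z\in L$ and $z'\le z$ coordinatewise imply $z'\in L$. For a distribution $P_0$ with density $f_0\ne f$ we consider
$$D_n(L)=P_n(L)-P_0(L),\qquad L\text{ a lower set},$$
and a minimizer $\hat L_n$ of this process.

On the real line the lower sets are half-lines, and the endpoint of $\hat L_n$ is the minimizing point studied by Ferger [7]. Its rate results from a balance between noise and drift. The limit involves a Poisson process in nonregular experiments, and smooth experiments lead to cube root asymptotics [14].

In three dimensions a third effect enters. By fitting the sample on the smallest scale, the boundary of $\hat L_n$ acquires a surface tension, and this tension damps its fluctuations on larger scales. We determine the resulting rate.

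Assume that $f\le f_0$ on a lower set $L_0$ and $f\ge f_0$ off $L_0$. Near a closed ball $K$ centered on $\partial L_0$, let this boundary be $C^2$ with normals of positive coordinates, let $f$ be positive and Hölder continuous of order $\gamma\in(0,1]$, and let $|f-f_0|\asymp\operatorname{dist}(\cdot,\partial L_0)^\gamma$. Our main result, Theorem 4.1, gives
$$|K\cap(\hat L_n\triangle L_0)|=n^{-\frac{2}{3(\gamma+2)}+o(1)}\quad\text{a.s.},\tag{1.1}$$
and the same exponent for the maximal displacement of the boundary.

The empirical process over lower subsets of a cube has order $n^{-1/3}$, see Dudley [6]. This yields only the exponent $1/(3(\gamma+1))$. Averaging over cubes of the best size corresponds to $1/(2\gamma+3)$. Both are smaller than the exponent in (1.1).

The level sets of the isotonic least squares estimator solve a problem of the same form, and the smooth case is $\gamma=1$. In three variables the known bound for its $L^2$-error is $n^{-1/6}$ up to logarithms, which is minimax over all bounded isotonic functions [10, 11]. Han and Zhang [12] obtained the rate $n^{-1/5}$ at smooth points for a different estimator, the block estimator, and proved that rate locally minimax. To our knowledge the rate of least squares at such points has not appeared in the literature. Under the assumptions of Corollary 5.1 it is $n^{-2/9+o(1)}$, so it beats $n^{-1/5}$ by a power of $n$. There is no conflict with [12], whose lower bound does not restrict second derivatives.

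The proof runs as follows. After magnification by $n^{1/3}$ the sample looks like a Poisson process. We show that the best monotone surface over a triangle $Q$ of side $b$ collects the noise
$$\sigma|Q|+O(b^{4/3+\varepsilon})\quad\text{and has height }b^{2/3+o(1)},\tag{1.2}$$
where $\sigma$ is a constant. Three facts combine to give (1.2).

1. The sides of $Q$ are chosen to be mirror lines of the coordinatewise order. By reflection, no deterministic boundary condition can give an expected value above $\sigma|Q|$.
2. Invariance under diagonal matrices of determinant one shows that an oscillation $a$ costs about $a^2$, whereas it produces fluctuations of order $b\sqrt a$.
3. The pointwise median of three surfaces replaces a random boundary condition by one from a short deterministic list.

Together they improve every error exponent above $4/3$. By (1.2), confinement to height $w$ costs about $1/w$ per unit area. Balancing this against the drift $n^{-\gamma/3}w^{1+\gamma}$ leads to (1.1).

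The exponent $2/3$ was predicted for interfaces in a three-dimensional random field by Grinstein and Ma [8] and Villain [20]. The closest rigorous result is that of Dembin, Elboim and Peled [5], building on [4]. They obtain it when the elastic energy is the Dirichlet form, which transforms explicitly when any function is added to the surface. Our problem has no such symmetry and no prescribed elastic energy. For curves see [3, 15, 16].

Several ideas are borrowed. The comparison of free and fixed boundary conditions, and inequalities like Lemma A.1, come from quantitative homogenization [1, 2]. Kesten [13] used reflections to patch minimal surfaces. The diagonal symmetry goes back to Hammersley [9], and the iteration in Section 4 is of De Giorgi type.

We determine exponents only, in dimension three, and obtain no limit distribution. Our lower bounds concern the error over a ball and not at one prescribed point.

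## 2. PROBABILITY INEQUALITIES

Put $e=3^{-1/2}(1,1,1)$ and $H=e^\perp$, and write $z=x+ye=(x,y)$ with $x\in H$. The set
$$\Delta=\{p\in H:\ e-p\in[0,\infty)^3\}$$
is an equilateral triangle centered at $0$, with inradius $2^{-1/2}$ and circumradius $2^{1/2}$. A Lipschitz function is *admissible* if its gradient lies in $\Delta$ a.e. The closed lower sets other than $\emptyset$ and $\mathbb R^3$ are exactly the sets $\{y\le h(x)\}$ with $h$ admissible on $H$. Maxima, minima and continuous patching preserve admissibility. An admissible function on a convex set extends to $H$.

A closed equilateral triangle in $H$ is *regular* if its sides are parallel to the lines $\{x_i=x_j\}$. In each regular triangle $T$ we distinguish a vertex $x_T$. A *grid of mesh $s$* is an edge-to-edge tiling of $H$ by regular triangles of side $s$, called *cells*. Throughout, $Q$ is a regular triangle of side $b\to\infty$. Area and volume are denoted by $|\cdot|$.

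Let $\xi$ be a random variable with $P(\xi\ne0)>0$ and $E\exp(c|\xi|)<\infty$ for some $c>0$. Attach independent copies $\xi_i$ to the points $Z_i$ of a unit Poisson process in $\mathbb R^3$, and set
$$M(A)=\sum_{Z_i\in A}\xi_i-|A|E\xi,$$
$$M(h,\Omega)=M\{x\in\Omega,\ 0<y\le h(x)\}-M\{x\in\Omega,\ h(x)<y\le0\}.$$
For any three functions,
$$M(\min_i h_i,\Omega)+M(\operatorname{med}_i h_i,\Omega)+M(\max_i h_i,\Omega)=\sum_{i=1}^3M(h_i,\Omega),\tag{2.1}$$
and the analogous identity holds for two functions.

The law of $M$ is invariant under volume-preserving affine maps. Translations, permutations of the coordinates and positive diagonal matrices also preserve the class of lower sets. Among the resulting symmetries are the reflections in the sides of regular triangles.

With suprema over admissible $h$, define
$$F(Q)=\sup_{|h(x_Q)|\le1}M(h,Q),\qquad V(Q,g)=\sup_{h=g\text{ on }\partial Q}M(h,Q),\qquad G(Q)=V(Q,0).\tag{2.2}$$
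The *surface tension* is
$$\sigma=\sup\{EV(T,g)/|T|:\ T\text{ regular},\ g\text{ admissible}\}.\tag{2.3}$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(b^{-k})$ for every $k$. We write $X\prec Y$, or $X\le O_\prec(Y)$, if $X\le b^\varepsilon Y$ w.o.p. for every $\varepsilon>0$. Statements containing $\varepsilon$ are meant for every small $\varepsilon>0$. Three facts will be used without mention.

- Our bounds are uniform in the parameters, so polynomially many such events may be intersected.
- A statement for triangles of side at least $b^c$ holds w.o.p. in terms of $b$.
- All variables have polynomially bounded second moments, so exceptional events are negligible in expectations.

The aim is to prove, for $\chi=4/3$,
$$F(Q)-\sigma|Q|\prec b^\chi,\tag{F$_\chi$}$$
$$\sigma|Q|-G(Q)\prec b^\chi.\tag{G$_\chi$}$$

Let $N$ be a compensated Poisson measure like $M$, but with intensity at most $\rho\le2$. Its marks may depend on position, with a uniformly bounded exponential moment. For a fixed Borel set $A$, Bernstein's inequality gives
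$$|N(A)|\prec1+(\rho|A|)^{1/2},\qquad |N|(A)\prec1+\rho|A|.\tag{2.4}$$

Call a Borel set $\Omega\subset H$ *tame* if it lies within distance $Cb$ of $Q$ and its boundary is covered by at most $C$ curves of length at most $Cb$. Fix nested grids of meshes $2^{-k}b$. The *dyadic decomposition* of $\Omega$ down to side $s_0$ consists of the maximal cells of side at least $s_0$ in $\Omega$, together with a remainder. It has $O(b/s)$ cells of each side $s$. The remainder is covered by $O(b/s_0)$ cells of side comparable to $s_0$.

The following standard estimates are proved in the appendix.

**Lemma 2.1.**

(1) *Simultaneously for all admissible $h$ with $|h(x_Q)|\le Cb$, we have $|N(h,Q)|\prec1+\rho^{2/3}b^2$.*

(2) *Let a fixed Borel set $Z$ meet every line parallel to $e$ in length at most $a$, where $1\le a\le Cb$. Simultaneously for all tame $\Omega$, we have $|M(Z\cap(\Omega\times\mathbb R))|\prec b\sqrt a$.*

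(3) *Let $S_1,\dots,S_J$, with $\log J\le b$, be suprema as in (2.2), over triangles within distance $Cb$ of $Q$ and functions bounded by $Cb$. They may be further restricted by strict upper bounds on $\max|h|$ or $\int|h|$. If all functions involved satisfy $\int|h|\le v$, where $v\ge b^2$, then*
$$\max_j|S_j-ES_j|\prec\{v(1+\log J)\}^{1/2}.$$

Reflection shows that a free boundary does almost as well as (2.3).

**Proposition 2.2.** *We have $0<\sigma<\infty$. Moreover, let $0\le\zeta\le1$, and suppose that the functions which come within $1$ of the supremum $F(Q)$ satisfy $\max_Q|h|\prec b^\zeta$ simultaneously. Then*
$$\sigma|Q|-F(Q)\prec b^{1+\zeta/2}.$$

*Proof.* If $h\not\equiv0$ is admissible and vanishes on $\partial Q$, then $EG(Q)\ge E\max(0,M(h,Q))>0$. Hence $\sigma>0$.

Put $\alpha(b)=EF(Q)/|Q|$. Fix $T$ and $g$ as in (2.3), and extend $g|_T$ by successive reflections in the sides of $T$. The extension $\tilde g$ is admissible and bounded. Every reflected copy $T'$ of $T$ satisfies $EV(T',\tilde g)=EV(T,g)$, and this mean does not change if a constant is added to $\tilde g$.

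Translate so that $x_Q$ is a vertex of the tiling and $\tilde g(x_Q)=0$. Optimize separately on the copies contained in $Q$, and keep $\tilde g$ elsewhere. This shows $\liminf\alpha(b)\ge EV(T,g)/|T|$, and therefore
$$\sigma\le\liminf_{b\to\infty}\alpha(b).\tag{2.5}$$

By assumption, $F(Q)$ is w.o.p. unchanged by the restriction $\max|h|<b^{\zeta+\varepsilon}$. Lemma 2.1(3) thus gives $|F(Q)-EF(Q)|\prec b^{1+\zeta/2}$.

Split a triangle of side $2b$ into four triangles $Q_i$ of side $b$. Take a near-maximizer $h$ for the large triangle and put $k_i=\lfloor h(x_{Q_i})\rfloor$. Then $M(h,Q_i)-M(k_i,Q_i)$ is bounded by one of polynomially many copies of $F(Q)$. Also $|M(k_i,Q_i)|\prec b^{1+\zeta/2}$ by (2.4). It follows that, for large $b$,
$$\alpha(2b)\le\alpha(b)+b^{\zeta/2-1+\varepsilon}.$$
Summing over $b,2b,4b,\dots$ and using (2.5), we get $\sigma\le\alpha(b)+Cb^{\zeta/2-1+\varepsilon}$. The assumption always holds with $\zeta=1$, so $\sigma<\infty$. Concentration of $F(Q)$ gives the last assertion. $\square$

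**Proposition 2.3.** *Property (F$_{11/6}$) holds.*

*Proof.* Let $x_Q=0$, $\eta=b^{-1/6}$ and $\lambda=1+\eta$. The map $(x,y)\mapsto(\lambda x,\lambda^{-2}y)$ preserves volume. It therefore suffices to bound $M(h,\lambda Q)$ for functions with $|h(0)|\le1$ and $\nabla h\in\lambda^{-3}\Delta$. This class has an $\eta^2b$-net in the supremum norm on $\lambda Q$ with at most $\exp(C\eta^{-4})$ elements.

Let $g$ be the element nearest to $h$, let $d(x)=\operatorname{dist}(x,\partial(\lambda Q))$, and put
$$\tilde h=\operatorname{med}(g-\eta d,\ h,\ g+\eta d).$$
For small $\eta$ the $\eta$-neighborhood of $\lambda^{-3}\Delta$ lies in $\Delta$, so $\tilde h$ is admissible. It equals $g$ on the boundary, and it equals $h$ where $d\ge\eta b$.

Cover the boundary layer by $O(1/\eta)$ cells of side comparable to $\eta b$. On each of them, $h$ and $\tilde h$ stay within $O(\eta b)$ of a common integer. Lemma 2.1(1), applied at all integer levels, yields $M(h,\lambda Q)\le V(\lambda Q,g)+O_\prec(\eta b^2)$.

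By (2.3) and Lemma 2.1(3), $V(\lambda Q,g)\le\sigma\lambda^2|Q|+O_\prec(\eta^{-2}b^{3/2})$ for all $g$ in the net. All errors are $O_\prec(b^{11/6})$. $\square$

The next inequality provides the elastic energy.

**Proposition 2.4.** *Assume (F$_\chi$) with $4/3\le\chi\le2$. The following statements hold w.o.p.*

(1) *Let $1\le a,\omega\le Cb$. If $\Omega$ is tame and contains no regular triangle of side larger than $\omega$, and $h$ is admissible with $|h|\le a$ on $\Omega$, then*
$$M(h,\Omega)\le\sigma|\Omega|+b^{1+\varepsilon}(\omega^{\chi-1}+\sqrt a).\tag{2.6}$$

(2) *Every admissible $h$ with $|h(x_Q)|\le b^2$ satisfies*
$$M(h,Q)\le\sigma|Q|+b^\varepsilon\big(b^\chi+b|h(x_Q)|^{1/2}\big)-b^{-\varepsilon}(\operatorname{osc}_Qh)^2.\tag{2.7}$$

*Proof.* (1) We may take $a$ to be a power of two. Decompose $\Omega$ dyadically down to side $a^{-1/2}$. For a cell $T$ of side $s$ put $k=\lfloor h(x_T)\rfloor$, so that $|M(k,T)|\prec s\sqrt a$.

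If $s\ge b^\varepsilon$, then (F$_\chi$) gives $M(h,T)-M(k,T)\le\sigma|T|+O_\prec(s^\chi)$. If $s<b^\varepsilon$, this difference is $O_\prec(1+s^2b^\varepsilon)$ by the second bound in (2.4). The same bound shows that the remainder contributes $O_\prec(b\sqrt a)$. Summation proves (2.6), since $\varepsilon$ is arbitrary.

(2) By a vertical translation and (2.4) we may assume $|h(x_Q)|\le1$. If $\operatorname{osc}_Qh\le b^{\chi/2}$, then (F$_\chi$) suffices. Otherwise let $a\le\operatorname{osc}_Qh\le2a$, with $a$ a power of two.

Lemma A.1 provides a regular triangle $T\subset Q$, of side $s$, such that the mean $p$ of $\nabla h$ over $T$ satisfies
$$ca/\log b\le s|p|\le Ca.\tag{2.8}$$
The upper bound follows from the divergence theorem. Moving the sides of $T$ by $O(1)$ changes $s|p|$ by $O(1)$, so we may take $T$ from a fixed family of polynomial size. Place the origin at $x_T$.

Let $\beta\in H$ be a point nearest to $c_0p$ in a fixed lattice of spacing $1/b$, where $c_0$ is a small constant. Put
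$$B=\operatorname{diag}(\exp(-\beta_i)),\qquad e'=B^{-1}e,\qquad M'=M\circ B^{-1}.$$
Then $M'$ has the law of $M$. Let $L=\{y\le h(x)\}$, and let $\Gamma$ be the graph of $h$ over $T$. The image $B\Gamma$ is the graph of an admissible function $h'$ over a set $\Omega'$. This set is tame, because its boundary is a Lipschitz image of $\partial T$. By (2.8), $|h'|\le Ca$ on $\Omega'$.

Computing the volume of $\Gamma+[0,1]e'$ before and after applying $B$ gives
$$|\Omega'|=\int_Te'\cdot(e-\nabla h)\,dx\le|T|\big(1-3^{-1/2}\beta\cdot p+C|\beta|^2\big)\le|T|-ca^2/\log^2b.\tag{2.9}$$

We claim that
$$|M(h,T)-M'(h',\Omega')|\prec b\sqrt a.\tag{2.10}$$
Let $S=\{|y|\le C'a\}$ with $C'$ large. Put $\mathcal C_1=T\times\mathbb R$, $\mathcal C_2=\Gamma+\mathbb Re'$ and $A_i=L\cap\mathcal C_i\cap S$. Then
$$M(A_1)-M(h,T)=M(\mathcal C_1\cap S\cap\{y\le0\}),$$
$$M(A_2)-M'(h',\Omega')=M(\mathcal C_2\cap S\cap B^{-1}\{y\le0\}).$$

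Every line in direction $e'$ crosses $\partial L$ once and meets $\mathcal C_1$ in an interval. Hence
$$A_2\setminus A_1=\mathcal C_2\cap\{z\in S\setminus\mathcal C_1:\ z+te'\in\mathcal C_1\text{ for some }t>0\}.$$
If such a line misses $\Gamma$, its intersection with $\mathcal C_1\cap S$ lies entirely inside or entirely outside $L$. Consequently
$$A_1\setminus A_2=\mathcal C_1\cap S\cap B^{-1}(\Omega''\times\mathbb R),$$
where $\Omega''$ is relatively open and closed in $\Pi\setminus\Omega'$, and $\Pi$ is the projection onto $H$ of the convex set $B(\mathcal C_1\cap S)$. Thus $\partial\Omega''\subset\partial\Pi\cup\partial\Omega'$, and $\Omega''$ is tame.

Fix $(a,T,B)$, for which there are polynomially many choices. The first of these four correction sets is then deterministic. Each of the others is a deterministic subset of $S$ intersected with $B^{-1}(\Omega\times\mathbb R)$ for a tame $\Omega$. So (2.4) and Lemma 2.1(2), applied to $M'$, prove (2.10).

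Now apply (2.6) to $M'(h',\Omega')$ and to $M(h,Q\setminus T)$. With (2.9) and (2.10) this yields
$$M(h,Q)\le\sigma|Q|-c\sigma a^2/\log^2b+b^\varepsilon(b^\chi+b\sqrt a).$$
Young's inequality gives $b^{1+\varepsilon}\sqrt a\le b^{-\varepsilon}a^2+b^{4/3+2\varepsilon}$, and (2.7) follows. $\square$

## 3. THE ROUGHNESS EXPONENT OF THE LOCAL PROCESS

We first transfer (G$_\chi$) to other domains and to tilted boundary values. In the next two lemmas we assume (F$_\chi$) and (G$_\chi$), with $4/3\le\chi\le2$.

**Lemma 3.1.**

(1) *Let $\Omega$ be a fixed tame set containing no regular triangle of side larger than $\omega$. Then w.o.p. there is an admissible $h$ vanishing off $\Omega$, with $|h|\le b^{\chi/2+\varepsilon}$ and*
$$M(h,\Omega)\ge\sigma|\Omega|-b^\varepsilon(b\omega^{\chi-1}+b^{5/4}).$$

(2) *Let $g$ be a fixed affine function with $|\nabla g|\le1/2$. Then w.o.p. there is an admissible $g^*$, equal to $g$ off $Q$, with $|g^*-g|\le b^{\chi/2+\varepsilon}$ and*
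$$M(g^*,Q)-M(g,Q)\ge\sigma|Q|-C(\operatorname{osc}_Qg)^2-b^{\chi+\varepsilon}.$$

*Proof.* (1) Decompose $\Omega$ dyadically down to side $b^{1/4}$. On each cell $T$ take a near-maximizer of $G(T)$, whose height is bounded by (2.7) and (G$_\chi$). On the remainder, which has area $O(b^{5/4})$, take $h=0$.

(2) Translate so that $g(x)=p\cdot x$. Put
$$\lambda=\prod_{i=1}^3(1-\sqrt3p_i)^{1/3},\qquad B=\lambda^{-1}\operatorname{diag}(1-\sqrt3p_i).\tag{3.1}$$
Then $\det B=1$ and $e\cdot Bz=(y-p\cdot x)/\lambda$. So $B$ maps the graph of $g$ over $Q$ onto a triangle $\Omega\subset H$ of area $\lambda|Q|$. Since $\sum p_i=0$, we have $\lambda\ge1-C|p|^2$. Apply (1) to $M\circ B^{-1}$ and $\Omega$, and map the resulting lower set back by $B^{-1}$. $\square$

Subdivide $Q$ into cells of side $r\ge b^{1/2}$. If $Q'\subset Q$ is a regular triangle made of cells, with side at least $4r$, let $\mathcal A(Q')$ be the set of its cells that meet $\partial Q'$. The remaining cells form a regular triangle $Q''$. The next lemma changes boundary values within the layer $\mathcal A(Q')$.

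**Lemma 3.2.** *Let $1\le a\le r/100$. W.o.p., for every such $Q'$ and every admissible $h$ with $|h|\le a$ on $Q'$, there are admissible functions $h_1,h_2$ on $Q'$ with the following properties. Both equal $h$ on $Q''$ and are bounded by $a+b^\varepsilon r^{\chi/2}$.*

(1) *On $\partial Q'$, $h_1$ interpolates linearly the integer parts of $h$ at the grid vertices, and*
$$M(h,Q')-M(h_1,Q')\le b^\varepsilon\sum_{T\in\mathcal A(Q')}\big(r^\chi+r\sqrt a+(\operatorname{osc}_Th)^2\big).$$

(2) *On $\partial Q'$, $h_2$ vanishes, and*
$$M(h,Q')-M(h_2,Q')\le b^\varepsilon\sum_{T\in\mathcal A(Q')}\big(r^\chi+\max_Th^2\big).$$

*Proof.* We define functions $g^-$ and $g^+$ that are affine on each cell of the layer. At vertices on $\partial Q'$ both take the required boundary value. At a vertex $v\in\partial Q''$, consider $h$ on the cells of the layer containing $v$. Let $g^+(v)$ be its maximum rounded up, and let $g^-(v)$ be its minimum rounded down. Then $g^-\le h\le g^+$ on $\partial Q''$, and $|\nabla g^\pm|\le1/2$.

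On a given cell there are only polynomially many possibilities for $g^\pm$. So Lemma 3.1(2) applies to all of them and gives functions $h^\pm$ that agree with $g^\pm$ on the edges of the cells. Put $\tilde h=\operatorname{med}(h^-,h,h^+)$ on the layer and $\tilde h=h$ on $Q''$. This function is continuous and admissible, and it has the required boundary values and height.

For $T\in\mathcal A(Q')$, let $m_T$ be $1$ plus the maximum of $|h|$ over the cells of the layer that meet $T$. Lemma 3.1(2) and (2.4) give
$$M(h^\pm,T)\ge\sigma|T|-O_\prec\big(r^\chi+r\sqrt{m_T}+(\operatorname{osc}_Tg^\pm)^2\big).$$
By (2.7), and because $1+\chi/4\le\chi$, the maximum and the minimum of $h^-,h,h^+$ each have value at most $\sigma|T|+O_\prec(r^\chi+r\sqrt{m_T})$. In (2.1) the terms $\sigma|T|$ cancel, leaving
$$M(h,T)-M(\tilde h,T)\prec r^\chi+r\sqrt{m_T}+(\operatorname{osc}_Tg^+)^2+(\operatorname{osc}_Tg^-)^2.$$

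In case (1), $\operatorname{osc}_Tg^\pm\le C(1+\max\operatorname{osc}_{T'}h)$, the maximum being over the cells $T'$ of the layer that meet $T$. In case (2), $\operatorname{osc}_Tg^\pm\le2m_T$ and $r\sqrt{m_T}\le r^{4/3}+m_T^2$. Summation over $T$ finishes the proof. $\square$

**Theorem 3.3.** *Properties (F$_{4/3}$) and (G$_{4/3}$) hold.*

*Proof.* Property (F$_2$) follows from Proposition 2.3, and (G$_2$) from $G\ge0$. Let $\chi$ be the infimum of the exponents in $[4/3,2]$ for which both properties hold. By the definition of $\prec$, they hold for $\chi$ itself. Suppose that $\chi>4/3$, that is,
$$1+\chi/4<\chi.\tag{3.2}$$
We show that both exponents can be lowered.

*Step 1: (F$_{\chi_1}$) holds for some $\chi_1<\chi$.* By Proposition 2.3 we may assume $\chi<2$. Subdivide $Q$ into cells of side $r=\eta b$, where $\eta\asymp b^{-\delta}$. Choose $\delta>0$ so small that $b^{\chi/2}\le\eta r$ and $rb^{\chi/4}\le r^\chi$ for large $b$.

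It suffices to consider $h$ with $|h(x_Q)|\le1$ and $M(h,Q)\ge\sigma|Q|$. By (2.7), such a function has $\max_Q|h|\prec b^{\chi/2}$. Summing (2.7) over the cells gives
$$\sum_T(\operatorname{osc}_Th)^2\prec\eta^{-2}r^\chi.$$
Let $Q_j$ be obtained from $Q$ by removing $j$ successive layers. The layers $\mathcal A(Q_j)$ have no cells in common, so for some $j\le\eta^{-3/4}$,
$$\sum_{T\in\mathcal A(Q_j)}(\operatorname{osc}_Th)^2\prec\eta^{\chi-5/4}b^\chi\le\eta^{1/12}b^\chi.$$
Lemma 3.2(1) then yields
$$M(h,Q_j)\le M(h_1,Q_j)+O_\prec(\eta^{1/12}b^\chi),\qquad\max|h_1|\prec b^{\chi/2}.$$

There are at most $\exp(C\eta^{-1}\log b)$ possibilities for $j$ and the boundary values of $h_1$. For each of them, the supremum restricted to $\max|h_1|<b^{\chi/2+\varepsilon}$ has mean at most $\sigma|Q_j|$, by (2.3). Lemma 2.1(3) gives
$$M(h_1,Q_j)\le\sigma|Q_j|+O_\prec(\eta^{-1/2}b^{1+\chi/4}).$$
On $Q\setminus Q_j$ we use (2.6) with $\omega=C\eta^{1/4}b$. Altogether,
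$$F(Q)-\sigma|Q|\prec\eta^{1/12}b^\chi+\eta^{-1/2}b^{1+\chi/4}.$$
By (3.2), the right side has exponent below $\chi$ when $\delta$ is small.

*Step 2: the exponent in (G$_\chi$) can be lowered.* We may assume $\chi_1\ge1+\chi/4$. Since $F\ge G$, (2.7) shows that near-maximizers of $F(Q)$ have height $O_\prec(b^{\chi/2})$. By Proposition 2.2, such a function $h$ satisfies
$$M(h,Q)\ge\sigma|Q|-O_\prec(b^{\chi_1}).$$
Now (2.7), with $\chi_1$ in place of $\chi$, improves its height to $O_\prec(b^{\chi_1/2})$.

Apply Lemma 3.2(2) with $Q'=Q$ and $r=\eta b$, where $\eta\asymp b^{-\delta}$ with a new small $\delta$. This is permitted because $\chi_1<2$. We obtain
$$\sigma|Q|-G(Q)\prec\eta^{\chi-1}b^\chi+\eta^{-1}b^{\chi_1}.$$
For small $\delta$ the exponent is again below $\chi$. This contradicts the definition of $\chi$. $\square$

From now on Proposition 2.4 and Lemmas 3.1 and 3.2 are used with $\chi=4/3$. It remains to show that a flatter surface cannot be nearly optimal. Let $G_\theta(Q)$ be the supremum $G(Q)$ restricted to $\int_Q|h|<b^{8/3-2\theta}$.

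**Lemma 3.4.** *For $0<\theta\le1/12$ there is $c>0$ such that w.o.p. $G_\theta(Q)\le\sigma|Q|-cb^{4/3}$.*

*Proof.* By Lemma 2.1(3),
$$|G_\theta(Q)-EG_\theta(Q)|\prec b^{4/3-\theta}.\tag{3.3}$$
So it suffices to bound $D=\sigma|Q|-EG_\theta(Q)$ from below.

Let $t=c_1b^{2/3}$. Divide a regular triangle $Q^*$ into nine cells of side $b+C_0t$, where $C_0$ is a large constant. Let $g$ be affine on each cell, equal to $t$ at the central vertex and to $0$ at all other vertices.

Each face of the graph of $g$ has slope $O(t/b)$. The matrix (3.1) maps it to a triangle within distance $O(t)$ of a translate of the cell, with a loss of area $O(t^2)$. This triangle therefore consists of a regular triangle of side $b$ and a frame of width $O(t)$.

On the regular triangle take a near-maximizer of $G_\theta$ for the transformed noise. On the frame use Lemma 3.1(1), at a loss $O_\prec(bt^{1/3}+b^{5/4})$. Then map back. The same construction works with $0$ in place of $g$. Taking the better of the two surfaces and using (3.3), we get
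$$G(Q^*)\ge\max\{0,M(g,Q^*)\}+\sigma|Q^*|-9D-Ct^2-O_\prec(b^{4/3-\theta}).$$

By (2.3), $EG(Q^*)\le\sigma|Q^*|$. By the central limit theorem, $E\max\{0,M(g,Q^*)\}\ge cb\sqrt t$. Hence
$$9D\ge(c\sqrt{c_1}-Cc_1^2-o(1))\,b^{4/3},$$
and we choose $c_1$ small. $\square$

**Theorem 3.5.** *Let $0<\delta\le1/8$ and $\theta=\delta/20$. W.o.p., every admissible $h$ with*
$$\max_Q|h|\le b^{2/3+\theta}\quad\text{and}\quad M(h,Q)\ge\sigma|Q|-b^{4/3+\theta}\tag{3.4}$$
*satisfies $\int_Qh^2\ge b^{10/3-2\delta}$.*

*Proof.* Suppose that (3.4) holds and the conclusion fails. Choose $r\asymp b^{1-\delta}$ and $s\asymp b^{1-\delta/2}$, both of the form $2^{-k}b$. For the cells $T\subset Q$ of side $r$ put $m_T=\max_Th^2$. Then
$$m_T\le2(\operatorname{osc}_Th)^2+2|T|^{-1}\int_Th^2.$$
Sum (2.7) over these cells. The terms $b^\varepsilon rm_T^{1/4}$ are absorbed by means of $b^\varepsilon rm_T^{1/4}\le b^{-\varepsilon}m_T/4+Cb^{2\varepsilon}r^{4/3}$. With (3.4) and the assumed bound on $\int_Qh^2$, this gives
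$$\sum_T(m_T+r^{4/3})\prec(b/r)^2r^{4/3}.\tag{3.5}$$

Consider all translates of the grid of mesh $s$ whose cells are unions of $r$-cells. A given $r$-cell lies in the boundary layer of its $s$-cell for a fraction $O(r/s)$ of these translates. So for one translate, the part of (3.5) that comes from boundary layers is
$$O_\prec\big((r/s)(b/r)^2r^{4/3}\big)=O_\prec(b^{4/3+\delta/6}).$$

Apply Lemma 3.2(2) to each $s$-cell $Q'\subset Q$ of this translate. By the Cauchy–Schwarz inequality and $3\theta<\delta/6$,
$$\int_{Q'}|h_2|\le Cs\,b^{5/3-\delta}+Csr\,b^{2/3+\theta}<s^{8/3-2\theta}.$$
Thus Lemma 3.4 applies to each of these cells. There are at least $c(b/s)^2$ of them, and $(b/s)^2s^{4/3}\asymp b^{4/3+\delta/3}$. The rest of $Q$ is a tame frame, to which we apply (2.6). Therefore
$$M(h,Q)\le\sigma|Q|-cb^{4/3+\delta/3}+O_\prec(b^{4/3+\delta/6}),$$
contrary to (3.4). $\square$

Theorems 3.3 and 3.5 and inequality (2.7) prove (1.2) for the near-maximizers of $F(Q)$ and of $G(Q)$.

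## 4. RATE OF CONVERGENCE

To include regression we treat a slightly more general process. Let $\xi_i$ be independent copies of $\xi$, independent of the $X_i$. Let $\varphi$ be bounded and measurable, and let $f_0$ be any integrable function. Put
$$D_n(L)=n^{-1}\sum_{i=1}^n(\xi_i+\varphi(X_i))1_L(X_i)-\int_Lf_0.$$
Its mean is $\int_L\mu$, where $\mu=(E\xi+\varphi)f-f_0$. The process of the introduction has $\xi=1$ and $\varphi=0$.

Let $L_0$ be a closed lower set, $U$ an open set and $0<\gamma\le1$. Write $d(z)=\operatorname{dist}(z,\partial L_0)$. We assume:

(4.1) $\mu\le0$ a.e. on $L_0$, and $\mu\ge0$ a.e. off $L_0$.

(4.2) $\partial L_0\cap U$ is a $C^2$ surface whose outer normals have three positive coordinates. On $U$, the density $f$ is positive and Hölder continuous of order $\gamma$.

(4.3) On $U$ we have $cd^\gamma\le|\mu|\le Cd^\gamma$ and $|\varphi|\le Cd^\gamma$, with positive constants $c,C$.

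**Theorem 4.1.** *Assume (4.1)–(4.3). Let $\hat L_n$ be any lower sets with $D_n(\hat L_n)\le\inf_LD_n(L)+1/n$. Let $K\subset U$ be a closed ball whose interior meets $\partial L_0$. Then a.s. both*
$$\sup\{d(z):z\in K\cap(\hat L_n\triangle L_0)\}\qquad\text{and}\qquad|K\cap(\hat L_n\triangle L_0)|$$
*are equal to $n^{-2/(3(\gamma+2))+o(1)}$.*

*Proof.* The volume is at most a constant times the supremum. So we need an upper bound for the supremum and a lower bound for the volume.

We may assume that $\hat L_n$ is closed, with tolerance $2/n$. To arrange this, shift its closure down by an arbitrarily small amount and add the lower orthants of the sample points that it contained.

*Step 1: consistency.* Within a bounded region, the boundary of a lower set meets $O(s^{-2})$ cubes of a lattice of side $s$. So the lower sets have finite bracketing numbers, and
$$\sup_L|D_n(L)-ED_n(L)|\to0\quad\text{a.s.}\tag{4.4}$$
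By (4.1) it follows that $\int_{\hat L_n\triangle L_0}|\mu|\to0$.

If $z\in\hat L_n\triangle L_0$ and $d(z)\ge\delta$, this symmetric difference contains a cube of side $\delta/4$ with a corner at $z$. By (4.3), therefore, $d\to0$ uniformly on the part of $\hat L_n\triangle L_0$ in any compact subset of $U$.

The remaining events are constructed for a Poisson number of observations with mean $n$, and their complements have probability $O(n^{-k})$ for every $k$. Conditioning on exactly $n$ observations costs a factor $O(\sqrt n)$. By the Borel–Cantelli lemma, polynomially many such events hold a.s. for all large $n$.

*Step 2: local coordinates.* Put
$$\kappa=n^{-1/3},\qquad w=\kappa^{-\gamma/(\gamma+2)},\qquad b=w^{3/2}.$$
Then
$$\kappa w=n^{-\frac2{3(\gamma+2)}},\qquad(\kappa w)^\gamma=w^{-2},\qquad\kappa b^2\le1,\qquad(\kappa b)^\gamma\le w^{-3/2}.\tag{4.5}$$
Let $\Lambda=n^\varepsilon$, with $\varepsilon$ so small that $\Lambda^{20}\le w$.

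Fix $z_0\in\partial L_0$ in a compact neighborhood of $K$ inside $U$. Apply the map $z\mapsto\kappa^{-1}B(z-z_0)$, where $B$ is diagonal, has entries proportional to the normal at $z_0$, and has determinant $f(z_0)$. The boundaries of $L_0$ and $\hat L_n$ become graphs of admissible functions $h_0$ and $\hat h$.

Let $R=\delta_0/\kappa$, with a small constant $\delta_0$. On the window $|x|,|y|\le2R$ we have $|h_0(x)|\le C_1\kappa|x|^2$. There the intensity $\rho$ of the sample lies in $[1/2,2]$ and satisfies $|\rho(z)-\rho(z')|\le C(\kappa|z-z'|)^\gamma$. Moreover
$$nD_n(L)=\int_L\tilde\mu-N(L),$$
where $N$ is the compensated Poisson measure with marks $-\xi_i-\varphi(X_i)$. On the window, $\tilde\mu$ has the sign of $y-h_0(x)$ and $|\tilde\mu|\asymp(\kappa|y-h_0(x)|)^\gamma$. All constants are uniform in $z_0$.

*Step 3: estimates on cells.* Take a grid of mesh $b$ with a vertex at $0$, and let $\mathcal D$ be the union of the cells that meet $\{|x|\le R\}$. Let $\sigma$ be the surface tension for the marks $-\xi$. For a cell $T\subset\mathcal D$ put
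$$\sigma_T=\sigma\rho(x_T,h_0(x_T))^{2/3},\qquad\tau_T(y)=w^2+b^2(\kappa|y-h_0(x_T)|)^\gamma.$$

For an integer $k$ with $|k|\le R+1$, consider the box $T\times[k-4b,k+4b]$. Thin the sample in the box to the constant intensity $\rho_-=\min\rho$. This splits $N$ into three parts:

- a homogeneous noise with intensity $\rho_-$ and marks $-\xi_i$;
- a noise with marks $-\xi_i$ and intensity $O((\kappa b)^\gamma)$;
- the noise with marks $-\varphi(X_i)$.

For admissible graphs in the box, measured from level $k$, the last two parts contribute
$$O_\prec\big(1+(\kappa b)^{2\gamma/3}b^2+b^2\sup|\varphi|\big)=O_\prec(\tau_T(k)).\tag{4.6}$$
This follows from Lemma 2.1(1), (4.3) and (4.5), the supremum being over the box. By dilation, the first part has surface tension $\sigma\rho_-^{2/3}$, and $|\sigma\rho_-^{2/3}-\sigma_T|b^2\le C\tau_T(k)$.

Since $b^{4/3}=w^2$, (2.7) and (2.4) show that w.o.p.
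$$N(h,T)-N(k,T)\le\sigma_T|T|-\Lambda^{-1}(\operatorname{osc}_Th)^2+\Lambda\{\tau_T(h(x_T))+b|h(x_T)-k|^{1/2}\}\tag{4.7}$$
for all $T$ and $k$ and all admissible $h$ with $|h(x_T)|\le R$.

Let $g$ belong to a fixed family of polynomially many affine functions with $|\nabla g|\le1/2$ and $|g(x_T)|\le R$. Put $k=\lfloor g(x_T)\rfloor$. By Lemma 3.1(2) and (2.4), w.o.p. there is an admissible $g^*$, equal to $g$ on $\partial T$, with $|g^*-g|\le\Lambda w$ and
$$N(g^*,T)-N(k,T)\ge\sigma_T|T|-\Lambda\{\tau_T(k)+(\operatorname{osc}_Tg)^2\}.\tag{4.8}$$

*Step 4: the upper bound.* For $1\le j\le J=\lceil\log^2n\rceil$, let $g_j$ be the cellwise affine interpolation of
$$j\Lambda^7w+2C_1\kappa|x|^2.$$
Its slope on $\mathcal D$ is at most $1/2$ if $\delta_0$ is small. Let $g_j^*$ be given cell by cell by (4.8). Put
$$q_T=(\kappa|x_T|)^{2\gamma},\qquad e_T=w^2+b^2q_T.$$
By (4.5), and since $\gamma\le1$,
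$$\tau_T(g_j(x_T))+(\operatorname{osc}_Tg_j)^2\le Ce_T.\tag{4.9}$$
Moreover $\tilde\mu\ge c(w^{-2}+q_T)$ above the graph of $g_j^*$ over $T$, within the window.

By Step 1, for large $n$ we have $|\hat h|\le R$ on $\mathcal D$ and $\hat h<g_j^*$ on $\partial\mathcal D$. We may therefore replace $\hat h$ by $\hat h\wedge g_j^*$ on $\mathcal D$. Write $h'=\hat h\vee g_j^*$, and let $I_T$ be the integral of $\tilde\mu$ between the graphs of $g_j^*$ and $h'$ over $T$. Near-minimality of $\hat L_n$ and (2.1) give
$$-2\le\sum_T\{N(h',T)-N(g_j^*,T)-I_T\}.\tag{4.10}$$

Put $t=t_T=w^{-1}\max_T(h'-g_j^*)$. Cells with $t=0$ contribute nothing. For the others, (4.7)–(4.9) yield
$$N(h',T)-N(g_j^*,T)\le C\Lambda e_T(\Lambda+t)^{1/2}+C\Lambda wt-\Lambda^{-1}(\operatorname{osc}_Th')^2.\tag{4.11}$$
We also have
$$I_T+\Lambda^{-1}(\operatorname{osc}_Th')^2\ge e_T(c\Lambda^{-1}t-C\Lambda).\tag{4.12}$$

Inequality (4.12) is trivial for $t\le1$. For $t\ge1$, the Lipschitz property gives $\int_T(h'-g_j^*)\ge cw^3t$, so that $I_T\ge cb^2q_Tt$. To obtain the other part of $e_T$ we distinguish two cases. If $h'-g_j^*\ge wt/2$ throughout $T$, then $I_T\ge cw^2t$. Otherwise
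$$(\operatorname{osc}_Th')^2\ge w^2t^2/8-(\operatorname{osc}_Tg_j^*)^2\ge w^2t/8-C\Lambda^2e_T.$$
This proves (4.12).

By (4.11), (4.12) and Young's inequality, each summand in (4.10) is at most $e_T(\Lambda^4-\Lambda^{-2}t_T)$. Let $E_j$ be the sum of $e_T$ over the cells on which $\hat h>g_j^*$ somewhere. A cell counted in $E_{j+1}$ has $t_T\ge\Lambda^7/2$ at level $j$. Hence
$$\Lambda^5E_{j+1}/2\le\Lambda^4E_j+2.$$
Each $E_j$ is either zero or at least one, so $E_{j+1}\le E_j/2$. Since $E_1$ is polynomially bounded, $E_J=0$.

The same argument applies to $-g_j$, with maxima and minima interchanged. We conclude that
$$|\hat h(x)|\le\Lambda^8w+C\kappa|x|^2\quad\text{on }\mathcal D.\tag{4.13}$$

Let $z_0$ run through an $n^{-1}$-net of $\partial L_0$ near $K$. A point $z\in K\cap(\hat L_n\triangle L_0)$ has the form $z_0+te+O(1/n)$ for some $z_0$ in the net, with $|t|\ge d(z)$. Since $\hat L_n$ is a lower set, $\kappa|\hat h(0)|\ge c|t|-C/n$ in the coordinates at $z_0$. Thus $d(z)\le C\Lambda^8\kappa w$, which is the upper bound.

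*Step 5: the lower bound.* Let $Q$ be a cell with $x_Q=0$, and let $Q^+$ be the union of the cells meeting $Q$. By (4.13), $|\hat h|\le a:=2\Lambda^8w$ on $Q^+$.

Let $g^\pm$ be cellwise affine, equal to $0$ at the vertices of $Q$ and to $\pm a$ at all other vertices. Take $h^\pm$ from (4.8), with $h^+=h^-$ on $Q$. The function $\tilde h=\operatorname{med}(h^-,\hat h,h^+)$ equals $\hat h$ on $\partial Q^+$, so it is a competitor of $\hat h$.

On $Q$ we have $N(\tilde h,Q)\ge\sigma_Q|Q|-C\Lambda w^2$. On every other cell of $Q^+$, (2.1), (4.7) and (4.8) give
$$N(\tilde h,T)\ge N(\hat h,T)-\Lambda^{18}w^2.$$
The drift terms of the two surfaces differ by at most $Cb^2a(\kappa a)^\gamma\le\Lambda^{18}w^2$. Near-minimality therefore implies
$$N(\hat h,Q)\ge\sigma_Q|Q|-\Lambda^{19}w^2.$$
By (4.6), the homogeneous noise in the box around $Q$ satisfies the same bound, with its own surface tension and with $\Lambda^{20}$.

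Fix $\delta$ and $\theta$ as in Theorem 3.5, and choose $\varepsilon$ so small that $\Lambda^{21}\le b^\theta$. After a dilation that theorem gives $\int_Q\hat h^2\ge cb^{10/3-2\delta}$. Since $|\hat h|\le a$ and $|h_0|\le C$ on $Q$,
$$\int_Q|\hat h-h_0|\ge wb^{2-3\delta}.$$

In the original coordinates, $\hat L_n\triangle L_0$ thus has volume at least $c\kappa^3wb^{2-3\delta}$ in a ball of radius $C\kappa b$ around $z_0$. There are at least $c(\kappa b)^{-2}$ disjoint such balls in $K$. The total volume is at least $c\kappa wb^{-3\delta}$, and $\delta$ is arbitrary. $\square$

**Remark 4.2.** The probability bounds in Steps 2–5 depend only on the law of $\xi$ and on the constants in the assumptions near $K$. So the theorem holds simultaneously for polynomially many models with common constants, provided (4.4) is uniform over them. The upper bound does not require $\partial L_0$ to meet $K$. For a uniform lower bound it suffices that $\partial L_0$ meets the concentric ball of half the radius.

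## 5. APPLICATIONS IN STATISTICS

Consider the regression model
$$Y_i=m(X_i)+\xi_i,\qquad1\le i\le n.$$
The design density $f$ is supported by $[0,1]^3$, and $m$ is nondecreasing in each coordinate on this cube. The errors are i.i.d., independent of the design, centered and nondegenerate, with an exponential moment. Let $\hat m_n$ be any coordinatewise nondecreasing function that minimizes the sum of squared residuals.

**Corollary 5.1.** *Let $K\subset(0,1)^3$ be a closed ball. Suppose that near $K$ the density $f$ is positive and Lipschitz continuous, and $m$ is $C^2$ with three positive partial derivatives. Then a.s.*
$$\|\hat m_n-m\|_{L^p(K)}=n^{-2/9+o(1)}\qquad\text{for all }1\le p\le\infty.$$

*Proof.* By the characterization of isotonic regression [18, Chap. 1], the residuals have a nonnegative sum over every lower set, and sum zero over $\{\hat m_n\le\lambda\}$. It follows that $\{\hat m_n\le\lambda\}$ minimizes $\sum_i(Y_i-\lambda)1_L(X_i)$ over lower sets $L$.

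This is the situation of Section 4 with $\varphi=m-\lambda$, $f_0=0$ and $\gamma=1$. The set $L_0$ is the closed lower set generated by $\{m\le\lambda\}$. The constants and the convergence (4.4) are uniform for $\lambda$ near $m(K)$. By Remark 4.2, the bounds of Theorem 4.1 hold simultaneously for all such $\lambda\in n^{-1}\mathbb Z$.

Suppose that $|\hat m_n(z)-m(z)|>\eta=n^{-2/9+\varepsilon}$ for some $z\in K$. Choose one of these levels $\lambda$ between $m(z)$ and $\hat m_n(z)$ with $\eta/2\le|\lambda-m(z)|\le\eta$. Then $z$ lies in the corresponding symmetric difference and $d(z)\ge c\eta$. This is impossible for large $n$.

For the lower bound we use
$$\int_K|\hat m_n-m|\ge n^{-1}\sum_{\lambda\in n^{-1}\mathbb Z}\big|K\cap(\{\hat m_n\le\lambda\}\triangle\{m\le\lambda\})\big|-n^{-1}.$$
At least $cn$ summands exceed $n^{-2/9-\varepsilon}$. The bounds for $p=\infty$ and $p=1$ imply the assertion for all $p$. $\square$

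Now let $f$ be a bounded density on $[0,1]^3$ that is nonincreasing in each coordinate. Let $\hat f_n$ be the maximum likelihood estimator under this restriction, the three-dimensional Grenander estimator. By Polonik [17], its level sets $\{\hat f_n\ge\lambda\}$ maximize $P_n(L)-\lambda|L|$ over the lower subsets of the cube. This is the case $\xi=-1$, $\varphi=0$, $f_0=-\lambda1_{[0,1]^3}$ of Section 4, and the preceding proof applies without change.

**Corollary 5.2.** *Suppose that $f$ is positive and $C^2$, with three negative partial derivatives, near a closed ball $K\subset(0,1)^3$. Then a.s.*
$$\|\hat f_n-f\|_{L^p(K)}=n^{-2/9+o(1)}\qquad\text{for all }1\le p\le\infty.$$

## APPENDIX

*Proof of Lemma 2.1.* (1) If $\rho b^3\le1$, the second bound in (2.4) suffices. Otherwise put $s_0=\rho^{-1/3}$. Decompose the two sets in the definition of $N(h,Q)$ into maximal dyadic cubes of sides $2^js_0$, $j\ge0$, and a remainder.

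There are $O(4^{-j}b^2/s_0^2)$ cubes of side $2^js_0$, and by (2.4) each contributes $O_\prec(2^{3j/2})$. The remainder is covered by $O(b^2/s_0^2)$ cubes of side $s_0$, each of total variation $O_\prec(1)$. Only polynomially many cubes can occur. The sum is $O_\prec(b^2/s_0^2)$.

(2) Decompose $\Omega$ dyadically down to side $a^{-1/2}$. By (2.4), each of the $O(b/s)$ cells of side $s$ contributes $O_\prec(s\sqrt a)$. Each of the $O(b\sqrt a)$ cells covering the remainder contributes $O_\prec(1)$.

(3) Each class in (2.2) is convex and has a largest element. A.s. no Poisson point lies on the graph of that element. Moving any $h$ slightly towards it retains the same points below the graph and leaves none on the graph. Hence each supremum, also under strict restrictions, a.s. equals the supremum over a countable dense subclass.

We use Talagrand's inequality [19, Thm. 1.4] in the following form. Let $S=\sup_\psi\sum_i\psi(W_i)$, with independent $W_i$ and a countable class of functions bounded by $u$. Put $v_0=E\sup_\psi\sum_i\psi(W_i)^2$. Then
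$$P(|S-ES|\ge t)\le C\exp\{-ct^2/(v_0+ut)\}.$$
This carries over to compensated Poisson sums with bounded marks. Indeed, write the process as a superposition of $k$ i.i.d. processes, discard those with more than one point, distribute the compensator equally, and let $k\to\infty$.

W.o.p. all marks in the relevant region are bounded by $u=\log^2b$. Deleting larger marks changes the means negligibly. By part (1) with unit marks, the number of points between $H$ and any of the graphs is at most $v+O_\prec(b^2)$. So $v_0\le b^\varepsilon v$ for large $b$. Take $t=b^{2\varepsilon}\{v(1+\log J)\}^{1/2}$ and sum over the $J$ suprema. $\square$

**Lemma A.1.** *Let $h$ be admissible on $Q$. For a regular triangle $T\subset Q$, let $s_T$ be its side and $p_T$ the mean of $\nabla h$ over $T$. Put $\omega=\sup_Ts_T|p_T|$. Then, for $b\ge2$,*
$$\operatorname{osc}_Qh\le C\omega\log b+C.$$

*Proof.* Let $h_T$ be the mean of $h$ over $T$. Differentiation along a translation gives $|h_{T+v}-h_T|\le\omega|v|/s_T$ whenever $T$ and $T+v$ lie in $Q$.

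Fix $x\in Q$ and take it as the origin. For $t\le1/2$ put $T=tQ$ and $T'=tQ/2$, so that $T+T'\subset Q$. The average of $h_{T+v}$ over $v\in T'$ equals the average of $h_{T'+v}$ over $v\in T$. Hence $|h_T-h_{T'}|\le3\omega$.

Iterating until the side is at most one gives $|h(x)-h_{Q/2}|\le C\omega\log b+C$. The triangles $Q/2$ belonging to different origins are translates of each other inside $Q$. Their means therefore differ by at most $2\omega$. $\square$
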